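\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary convergence proof for the semi-smooth Newton method with generalized simplicial cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Armijo, Bello-Cruz and Haeser state that the projection onto a closed linear image $M\K$ of a symmetric cone is strongly semi-smooth, and that their semi-smooth Newton method for conic programs with $C^2$ data converges quadratically. Both statements are false in that generality. We give a short proof of both when $M$ is injective, or satisfies a nondegeneracy condition, and the data have Lipschitz second derivatives. The proof compares the projection with its chords. It uses no implicit function theorem and no earlier semi-smoothness result, not even for symmetric cones. Without the two added hypotheses the convergence is still superlinear, but examples of orders $3/2$ and $4/3$ show that neither can be omitted from the quadratic rate.
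\end{abstract}

\section{Introduction}

This paper concerns the rate of convergence of Newton's method for the conic program
\begin{equation}\label{ncp}
\begin{array}{cl}
\min & f(x)\\
\text{s.t.} & g(x)\in\C:=M\K .
\end{array}
\end{equation}
Here $\X,\Y,\Z$ are Euclidean spaces, $f:\X\to\R$ and $g:\X\to\Y$ are of class $C^2$, $\K\subset\Z$ is a symmetric cone, and $M:\Z\to\Y$ is linear. As in \cite{ABH}, the cone $\C$ is assumed closed and is called a \emph{generalized simplicial cone}.

Building on the normal maps of Robinson \cite{Robinson}, Armijo, Bello-Cruz and Haeser \cite{ABH} write the KKT system of \eqref{ncp} as a nonsmooth equation and solve it by a damped semi-smooth Newton method. Their main result \cite[Thm.~4.6]{ABH} asserts that a convergent sequence of iterates converges quadratically if the matrices of the linear systems have bounded inverses. It rests on \cite[Thm.~2.11]{ABH}, which asserts that $\Pi_{M\K}$ is strongly semi-smooth for every $M$.

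Strong semi-smoothness of the projection was proved by Sun and Sun for the semidefinite cone \cite{SS02}, and later for all symmetric cones through their study of L\"owner operators \cite{SS08}. The work closest to ours is that of Chen, Ma and Sun \cite{CMS}. Their Lemma~2.2 transfers the property to injective linear images, by checking that certain generalized Jacobians are nonsingular and applying the semi-smooth implicit function theorem of \cite{Sun01}. Their Theorem~3.1 gives spectrahedral cones whose projections are not strongly semi-smooth, and the duals of these cones already contradict \cite[Thm.~2.11]{ABH}. The shortest valid route to the quadratic rate that we know of combines \cite{SS08}, \cite{Sun01} and \cite[Lem.~2.2]{CMS} with the classical local analysis of \cite{QS,DFK}.

We do not prove the two theorems of \cite{ABH} as printed, since both are false. Under the printed hypotheses we obtain superlinear convergence. We obtain quadratic convergence (Theorem~\ref{thm:main}) when, in addition,
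\begin{itemize}
\item the second derivatives of $f$ and $g$ are Lipschitz near the solution, and
\item $M$ is injective, as it is for symmetric and circular cones, or satisfies the weaker condition \eqref{nondeg}.
\end{itemize}
Without the first hypothesis the order can be $3/2$. Without the second it can be $4/3$, even for a strongly convex quadratic objective and $g=\Id$.

The simplification is in the treatment of the projection. We replace strong semi-smoothness by a derivative-free inequality, the chord estimate. For $\Pi_\K$ it follows in a few lines from homogeneity and nonexpansiveness, and a second use of nonexpansiveness carries it over to $\Pi_{M\K}$. These two steps (Lemma~\ref{lem:sym} and Theorem~\ref{thm:inj}) take the place of \cite{SS08}, \cite{Sun01} and \cite[Lem.~2.2]{CMS}. They compute no derivative of a projection and use only textbook facts. The first step isolates the eigenvalues near zero by a smooth spectral projector. That device is not new: related reductions appear in \cite[Example~3.140]{BS} and in the study of matrix functions \cite{Shapiro,DSST}. Our Newton estimate is the usual one \cite{QS,DFK}. It is shorter than the argument in \cite{ABH} because the singular case treated there can occur only finitely often, and because no semi-smoothness of the merit function is needed.

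Section~\ref{sec:prelim} contains the results on projections. Section~\ref{sec:ncp} recalls and linearizes the projection equations, and Section~\ref{sec:newton} proves the convergence theorem. The counterexamples, which play no part in that proof, are in Section~\ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal D$ be a closed convex cone with dual $\mathcal D^*$. The projection $\Pi_{\mathcal D}$ is nonexpansive and positively homogeneous. A pair $(p,q)\in\mathcal D\times\mathcal D^*$ is \emph{complementary} if $\langle p,q\rangle=0$. Moreau's decomposition says that
\begin{equation}\label{moreau}
p=\Pi_{\mathcal D}(w)\iff (p,\,p-w)\text{ is complementary},
\end{equation}
and it implies $\Pi_{\mathcal D^*}(\lambda)=\lambda+\Pi_{\mathcal D}(-\lambda)$.

For a locally Lipschitz map $F$, the Clarke Jacobian $\partial F(y)$ is the convex hull of the limits of $F'(y^j)$ along differentiability points $y^j\to y$. Following \cite{ABH}, we call $F$ \emph{strongly semi-smooth} at $\bar y$ if the remainder
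\begin{equation}\label{rem}
F(y)-F(\bar y)-V(y-\bar y),\qquad V\in\partial F(y),
\end{equation}
is $O(\|y-\bar y\|^2)$ as $y\to\bar y$, uniformly in $V$. We call $F$ \emph{semi-smooth} at $\bar y$ if the remainder is $o(\|y-\bar y\|)$.

A symmetric cone is a closed self-dual cone with homogeneous interior. The following is all that we need about such cones.

\begin{theorem}[Spectral decomposition; {\cite[Thms.~III.1.1 and III.3.1]{FK}}]\label{thm:fk}
If $\K\subset\Z$ is a symmetric cone, there is a commutative bilinear product $\circ$ on $\Z$ such that $\K=\{u\circ u:u\in\Z\}$ and every operator $L_w:u\mapsto w\circ u$ is self-adjoint. Each $w\in\Z$ can be written as $w=\sum_i\omega_ic_i$, where $\omega_i\in\R$, $c_i\circ c_i=c_i\ne0$, and $c_i\circ c_j=0$ for $i\ne j$.
\end{theorem}

The $c_i$ lie in $\K$, and $\langle c_i,c_j\rangle=\langle c_i,c_i\circ c_j\rangle=0$ for $i\neq j$. Using \eqref{moreau} for the second identity, we get
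\begin{equation}\label{spec}
L_wc_i=\omega_ic_i,\qquad \Pi_\K(w)=\sum_{\omega_i>0}\omega_ic_i .
\end{equation}
Taking $w=p-q$ shows that $p\circ q=0$ for every complementary pair $(p,q)$ of $\K$.

\subsection{The chord estimate}

Fix a base point $\bar y$. For $t\in[0,1]$ put
\[
y_t:=(1-t)y+t\bar y,\qquad \Delta_tF(y):=F(y_t)-(1-t)F(y)-tF(\bar y).
\]
The subscript $t$ has the same meaning on other letters; for instance, $p_t=(1-t)p+t\bar p$.

\begin{definition}[Chord estimate]
A map $F$ satisfies the \emph{chord estimate} at $\bar y$ if there is a constant $\kappa$ such that $\|\Delta_tF(y)\|\le\kappa\,t\,\|y-\bar y\|^2$ for all $y$ near $\bar y$ and all $t\in[0,1]$.
\end{definition}

For a $C^2$ map this is the familiar error bound for linear interpolation.

\begin{lemma}[From chords to generalized Jacobians]\label{lem:chord}
A locally Lipschitz map that satisfies the chord estimate at $\bar y$ is strongly semi-smooth at $\bar y$.
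\end{lemma}

\begin{proof}
If $F$ is differentiable at $y$, then $\Delta_tF(y)/t\to F(y)-F(\bar y)-F'(y)(y-\bar y)$ as $t\downarrow0$. So \eqref{rem} has norm at most $\kappa\|y-\bar y\|^2$ for $V=F'(y)$. This bound is preserved by limits and convex combinations.
\end{proof}

\subsection{Projection onto generalized simplicial cones}

\begin{lemma}[Chord estimate for symmetric cones]\label{lem:sym}
The projection onto a symmetric cone $\K$ satisfies the chord estimate at every $\bar w\in\Z$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ so that $L_{\bar w}$ has no nonzero eigenvalue in $[-\varepsilon,\varepsilon]$. For $w=\sum_i\omega_ic_i$ near $\bar w$, let $P_0(w)$ and $P_+(w)$ be the spectral projectors of $L_w$ for the intervals $(-\varepsilon,\varepsilon)$ and $(\varepsilon,\infty)$. They are $C^\infty$ in $w$, since each is an integral $\frac1{2\pi\mathrm i}\oint(\zeta\Id-L_w)^{-1}d\zeta$ over a fixed circle. By \eqref{spec}, the smooth maps
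\[
R(w):=P_0(w)w=\sum_{|\omega_i|<\varepsilon}\omega_ic_i,\qquad
S(w):=P_+(w)w=\sum_{\omega_i>\varepsilon}\omega_ic_i
\]
satisfy $\Pi_\K(w)=S(w)+\Pi_\K(R(w))$ and $R(\bar w)=0$. Homogeneity now gives
\[
\Delta_t\Pi_\K(w)=\Delta_tS(w)+\Pi_\K\bigl(R(w_t)\bigr)-\Pi_\K\bigl((1-t)R(w)\bigr).
\]
By nonexpansiveness, $\|\Delta_t\Pi_\K(w)\|\le\|\Delta_tS(w)\|+\|\Delta_tR(w)\|=O(t\|w-\bar w\|^2)$.
\end{proof}

We pass to $\C=M\K$. Its dual is $\{v:M^*v\in\K\}$, so for $p\in\K$ the criterion \eqref{moreau} becomes
\begin{equation}\label{lift}
Mp=\Pi_\C(y)\iff (p,q)\text{ is complementary for }\K,\quad\text{where } q:=M^*(Mp-y).
\end{equation}
We call such a pair $(p,q)$ a \emph{lift} of $y$. Every $y$ has a lift, and $Mp$ and $q$ are Lipschitz functions of $y$.

\begin{theorem}[Strong semi-smoothness for injective $M$]\label{thm:inj}
If $M$ is injective, then $\Pi_\C$ is strongly semi-smooth at every $\bar y\in\Y$.
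\end{theorem}

\begin{proof}
Let $(p,q)$ and $(\bar p,\bar q)$ be lifts of $y$ and $\bar y$. Put $w:=p-q$ and $\bar w:=\bar p-\bar q$, so that $\Pi_\K(w)=p$ and $\Pi_\K(\bar w)=\bar p$. Injectivity gives $p-\bar p=O(\|y-\bar y\|)$, and hence $w-\bar w=O(\|y-\bar y\|)$. Let $r:=\Delta_t\Pi_\K(w)=\Pi_\K(p_t-q_t)-p_t$. By Lemma~\ref{lem:sym} and \eqref{moreau},
\begin{equation}\label{r}
r=O(t\|y-\bar y\|^2)\qquad\text{and}\qquad (p_t+r,\,q_t+r)\text{ is complementary}.
\end{equation}
Set $N:=M-M(M^*M)^{-1}$. From $q_t=M^*(Mp_t-y_t)$ we obtain
\[
q_t+r=M^*\bigl(M(p_t+r)-(y_t+Nr)\bigr).
\]
Thus the pair in \eqref{r} is a lift of $y_t+Nr$, that is, $\Pi_\C(y_t+Nr)=Mp_t+Mr$. Consequently
\[
\|\Delta_t\Pi_\C(y)\|=\|\Pi_\C(y_t)-Mp_t\|\le\|Nr\|+\|Mr\|=O(t\|y-\bar y\|^2),
\]
and Lemma~\ref{lem:chord} applies.
\end{proof}

A reader interested only in injective $M$ may go on to Section~\ref{sec:ncp}. The next result allows $M$ to have a kernel. For the semidefinite cone, strong semi-smoothness at nondegenerate points is known from sensitivity analysis; see the introduction of \cite{CMS}.

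\begin{proposition}[Strong semi-smoothness at nondegenerate points]\label{prop:nondeg}
The projection $\Pi_\C$ is strongly semi-smooth at $\bar y$ whenever
\begin{equation}\label{nondeg}
\Ker(M)\cap\Ker(L_{\bar q})=\{0\},\qquad\text{where }\bar q:=M^*(\Pi_\C(\bar y)-\bar y).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{nondeg}, $\|u\|=O(\|Mu\|+\|q'\circ u\|)$ uniformly for $u\in\Z$ and $q'$ near $\bar q$. Two complementary pairs $(p',q')$ and $(p'',q'')$ satisfy $q'\circ(p'-p'')=(q''-q')\circ p''$. So, for $q'$ near $\bar q$ and bounded $p''$,
\begin{equation}\label{pairs}
\|p'-p''\|=O\bigl(\|M(p'-p'')\|+\|q'-q''\|\bigr).
\end{equation}
We keep the notation of the previous proof. Applied to $(p,q)$ and $(\bar p,\bar q)$, the bound \eqref{pairs} gives $p-\bar p=O(\|y-\bar y\|)$, so \eqref{r} remains valid.

Let $\delta:=\Delta_t\Pi_\C(y)$. A lift of $y_t$ has the form $(p_t+u,\,q_t+M^*\delta)$ with $Mu=\delta$. Applying \eqref{pairs} to this pair and the pair in \eqref{r} gives $\|u\|=O(\|\delta\|+\|r\|)$. Since both pairs are complementary, we also have $\langle u-r,\,M^*\delta-r\rangle\le0$. Expanding,
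\[
\|\delta\|^2+\|r\|^2\le\langle r,\,u+M^*\delta\rangle=O\bigl(\|r\|(\|\delta\|+\|r\|)\bigr).
\]
Hence $\|\delta\|=O(\|r\|)=O(t\|y-\bar y\|^2)$, and Lemma~\ref{lem:chord} applies.
\end{proof}

\section{The Conic Projection Equations}\label{sec:ncp}

Write $z=(x,\lambda)\in\X\times\Y$. The equations of \cite{ABH} are $H(z)=0$, where
\[
H(z):=\begin{pmatrix}\nabla f(x)-Dg(x)^*\Pi_{\C^*}(\lambda)\\ g(x)-\Pi_{\C^*}(\lambda)+\lambda\end{pmatrix}.
\]
By \eqref{moreau}, their solutions correspond to the KKT pairs $(x,\sigma)$ of \eqref{ncp} through $\sigma=\Pi_{\C^*}(\lambda)$ and $\lambda=\sigma-g(x)$. The Newton matrices are
\begin{equation}\label{J}
J(z):=\begin{pmatrix}\nabla^2f(x)-D^2g(x)^*\Pi_{\C^*}(\lambda)&-Dg(x)^*W\\ Dg(x)&\Id-W\end{pmatrix},
\qquad W\in\partial\Pi_{\C^*}(\lambda).
\end{equation}
Equivalently, $W=\Id-V$ with $V\in\partial\Pi_\C(-\lambda)$.

\begin{lemma}[Linearization error of the residual]\label{lem:lin}
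Let $H(\bar z)=0$, where $\bar z=(\bar x,\bar\lambda)$. If $\Pi_\C$ is semi-smooth at $-\bar\lambda$, then $H(z)-J(z)(z-\bar z)=o(\|z-\bar z\|)$. If $\Pi_\C$ is strongly semi-smooth there and $\nabla^2f$, $D^2g$ are Lipschitz near $\bar x$, then this error is $O(\|z-\bar z\|^2)$. Both bounds are uniform in $W$.
\end{lemma}

\begin{proof}
We have $H(z)=\Phi(\xi)$, where $\xi:=(x,\lambda,\Pi_{\C^*}(\lambda))$ is Lipschitz in $z$ and
\[
\Phi(x,\lambda,\sigma):=\bigl(\nabla f(x)-Dg(x)^*\sigma,\ g(x)-\sigma+\lambda\bigr)
\]
is $C^1$. The vector $\rho:=\Pi_{\C^*}(\lambda)-\Pi_{\C^*}(\bar\lambda)-W(\lambda-\bar\lambda)$ equals the remainder \eqref{rem} of $\Pi_\C$ for $y=-\lambda$ and $\bar y=-\bar\lambda$. Moreover,
\[
H(z)-J(z)(z-\bar z)=\bigl[\Phi(\xi)-\Phi(\bar\xi)-\Phi'(\xi)(\xi-\bar\xi)\bigr]+\Phi'(\xi)(0,0,\rho).
\]
The bracket is $o(\|z-\bar z\|)$, and it is $O(\|z-\bar z\|^2)$ when $\Phi'$ is Lipschitz near $\bar\xi$.
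\end{proof}

\section{Convergence of the Semi-smooth Newton Method}\label{sec:newton}

Let $\theta:=\frac12\|H\|^2$ and fix $c\in(0,\frac12)$. At an iterate $z^k$ with $H^k:=H(z^k)\ne0$, the method of \cite{ABH} picks a matrix $J_k=J(z^k)$ from \eqref{J} and solves
\begin{equation}\label{dir}
A_kd^k=-J_k^*H^k,\qquad A_k:=J_k^*J_k+\mu_k\Id .
\end{equation}
If $J_k$ is nonsingular, then $\mu_k=0$ and $d^k$ is the Newton direction. Otherwise $\mu_k=\sqrt{\theta(z^k)}$. The next iterate is $z^k+\alpha_kd^k$, where $\alpha_k$ is found by backtracking from $\alpha=1$ on the test
\begin{equation}\label{armijo}
\theta(z^k+\alpha d^k)\le\theta(z^k)+c\,\alpha\,\langle H^k,J_kd^k\rangle .
\end{equation}
Algorithm~1 of \cite{ABH} has two further safeguards. It may take $\mu_k=\sqrt{\theta(z^k)}$ at a nonsingular $J_k$, and it uses an escape direction when $J_k^*H^k=0$, in which case $J_k$ is singular. The proof below covers both.

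\begin{theorem}[Local rate of convergence]\label{thm:main}
Let the iterates $z^k$ converge to a zero $\bar z=(\bar x,\bar\lambda)$ of $H$. Suppose that, for some constant $B$ and all $k$,
\begin{enumerate}
\item[(a)] $\|J_k^{-1}\|\le B$ if $J_k$ is nonsingular;
\item[(b)] $\bigl\|\bigl(J_k^*J_k+\sqrt{\theta(z^k)}\,\Id\bigr)^{-1}\bigr\|\le B$ if $J_k$ is singular.
\end{enumerate}
Then $J_k$ is nonsingular and $\alpha_k=1$ for all large $k$, and the following hold.
\begin{enumerate}
\item[(i)] The convergence is quadratic if $\nabla^2f$ and $D^2g$ are Lipschitz near $\bar x$ and $M$ is injective or, more generally, \eqref{nondeg} holds at $\bar y=-\bar\lambda$.
\item[(ii)] The convergence is superlinear in all cases.
\end{enumerate}
\end{theorem}

Conditions (a) and (b) are those of \cite[Thm.~4.6]{ABH}. The bound on $\|J_k\|$ also assumed there is automatic.

\begin{proof}
Put $e^k:=z^k-\bar z$ and $r^k:=H^k-J_ke^k$. In case (i), Lemma~\ref{lem:lin} together with Theorem~\ref{thm:inj} or Proposition~\ref{prop:nondeg} gives $r^k=O(\|e^k\|^2)$. For (ii) only, we use the theorem of Bolte, Daniilidis and Lewis \cite{BDL} that locally Lipschitz semialgebraic maps are semi-smooth. The set $\C=\{M(u\circ u):u\in\Z\}$ is semialgebraic, hence so is $\Pi_\C$, and Lemma~\ref{lem:lin} gives $r^k=o(\|e^k\|)$.

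If $J_k$ is singular, the norm in (b) equals $\theta(z^k)^{-1/2}$. Since $\theta(z^k)\to0$, this happens only finitely often. So for large $k$ all singular values of $J_k$ are at least $1/B$, and therefore
\[
\|A_k^{-1}\|\le B^2,\qquad\|A_k^{-1}J_k^*\|\le B,\qquad\|J_kA_k^{-1}J_k^*\|\le1 .
\]
As $H$ is locally Lipschitz, $\mu_k\le\|H^k\|=O(\|e^k\|)$. Now \eqref{dir} yields
\begin{equation}\label{step}
e^k+d^k=A_k^{-1}(\mu_ke^k-J_k^*r^k)=O(\|e^k\|^2+\|r^k\|)=o(\|e^k\|).
\end{equation}
In particular $\|e^k\|\le2\|d^k\|\le2B\|H^k\|$ for large $k$, and hence
\[
\theta(z^k+d^k)=O(\|e^k+d^k\|^2)=o(\theta(z^k)).
\]
Since $\|J_kd^k\|\le\|H^k\|$, the right-hand side of \eqref{armijo} at $\alpha=1$ is at least $(1-2c)\theta(z^k)$. The unit step is therefore accepted for large $k$. Then $e^{k+1}=e^k+d^k$, and \eqref{step} gives both rates.
\end{proof}

\section{Counterexamples}\label{sec:examples}

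We now show that neither added hypothesis in Theorem~\ref{thm:main}(i) can be omitted. All matrices $J_k$ below are nonsingular and $\mu_k=0$, so a unit step is accepted exactly when it multiplies $\theta$ by at most $1-2c$. We write $u\asymp v$ when $u/v$ stays between two positive constants.

\subsection{Data of class $C^2$}

The first obstruction is already present in the classical Newton method. Take $\X=\Y=\R$, $\C=\R_+$, $g\equiv1$ and $f(x)=\frac12x^2+\frac25|x|^{5/2}$. Near $\bar z=(0,-1)$ we have $H=(f'(x),1+\lambda)$ and $J=\operatorname{diag}(f''(x),1)$, so $\|J^{-1}\|\le1$. The Newton step from $(x,-1)$ with $x>0$ leads to $(x^+,-1)$, where
\[
x^+=\frac{x^{3/2}}{2+3\sqrt x}.
\]
Since $f'(x^+)/f'(x)\to0$ as $x\downarrow0$, all unit steps are accepted if $x^0>0$ is small. The iterates converge with order exactly $3/2$. Thus \cite[Thm.~4.6]{ABH} fails for $C^2$ data even when $M=\Id$.

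\subsection{The cone of nonnegative quartics}

Identify $y=(y_0,\dots,y_4)\in\Y=\R^5$ with the polynomial $y(s)=\sum_iy_is^i$. In this subsection numerical subscripts denote coefficients. Let $\K=\sym^3_+$ be the cone of positive semidefinite $3\times3$ matrices, and set $(MZ)(s):=(1,s,s^2)Z(1,s,s^2)^T$. A nonnegative polynomial in one variable is a sum of squares, so $\C=M\K$ is the closed cone of nonnegative polynomials of degree at most four. Put
\[
\bar y(s):=s^4,\qquad n_\tau:=(1,\tau,\tau^2,\tau^3,\tau^4),\qquad n'_\tau:=\tfrac{d}{d\tau}n_\tau .
\]
Then $\langle n_\tau,y\rangle=y(\tau)$, so $n_\tau\in\C^*$.

Every $V\in\partial\Pi_\C(y)$ is self-adjoint with eigenvalues in $[0,1]$; see \cite[Prop.~1]{MSZ}. It also satisfies
\begin{equation}\label{V}
Vy=\Pi_\C(y),\qquad V(y-\Pi_\C(y))=0 .
\end{equation}
At differentiability points, these identities hold because $\Pi_\C$ is homogeneous and is constant on the ray from $\Pi_\C(y)$ through $y$. They pass to limits and convex combinations.

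As in \cite{CMS}, we test the remainder against a normal vector along a boundary curve.

\begin{proposition}[Failure of strong semi-smoothness]
The projection $\Pi_\C$ is not strongly semi-smooth at $\bar y$.
\end{proposition}

\begin{proof}
For $\tau>0$ let $p(s):=s^4-4\tau^3s+3\tau^4=(s-\tau)^2(s^2+2\tau s+3\tau^2)$ and $y:=p-\tau^3n_\tau$. Then $p\in\C$ and $p(\tau)=0$, so $\Pi_\C(y)=p$ by \eqref{moreau}. Every $V\in\partial\Pi_\C(y)$ has $Vn_\tau=0$ by \eqref{V}. Hence
\[
\bigl\langle n_\tau,\ \Pi_\C(y)-\Pi_\C(\bar y)-V(y-\bar y)\bigr\rangle=p(\tau)-\bar y(\tau)=-\tau^4 .
\]
On the other hand, $\|n_\tau\|\to1$ and $\|y-\bar y\|^2=O(\tau^6)$ as $\tau\downarrow0$.
\end{proof}

This alone does not rule out quadratic convergence, because the iterates might avoid the points where the remainder is large. The next result shows that they need not.

\begin{proposition}[Newton iterates of order $4/3$]\label{prop:43}
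Let $\X=\Y$, $f(x)=\frac14\|x-\bar y\|^2$ and $g(x)=x$. There are starting points arbitrarily close to the zero $\bar z=(\bar y,-\bar y)$ of $H$ for which $z^k\to\bar z$, conditions (a) and (b) of Theorem~\ref{thm:main} hold, and $\|z^{k+1}-\bar z\|\asymp\|z^k-\bar z\|^{4/3}$.
\end{proposition}

\begin{proof}
Write $y=-\lambda$, $p=\Pi_\C(y)$ and $\sigma=p-y$. For $V\in\partial\Pi_\C(y)$, the identity $Vy=p$ gives
\[
J=\begin{pmatrix}\frac12\Id&V-\Id\\ \Id&V\end{pmatrix},\qquad
H(z)=\begin{pmatrix}\frac12(x-\bar y)-\sigma\\ x-p\end{pmatrix}=Jz-\begin{pmatrix}\frac12\bar y\\0\end{pmatrix}.
\]
In an eigenbasis of $V$, the matrix $J$ splits into bounded $2\times2$ blocks of determinant at least $\frac12$. So (a) holds and (b) is vacuous. The Newton point $z^+=(x^+,-y^+)$ solves $Jz^+=(\frac12\bar y,0)$. With $h^+:=y^+-\bar y$, this means
\begin{equation}\label{newt}
x^+=Vy^+=\bar y+2h^+,\qquad Vy^+-y^+=h^+ .
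\end{equation}
We consider points $z=\bar z+(2h,-h)$, a form which \eqref{newt} preserves. Put $a:=-h_0$ and $b:=-h_1$, and let $h$ lie in the open region
\begin{equation}\label{region}
0<a<b<2a,\qquad\|h\|<2b .
\end{equation}
All estimates are uniform in this region as $b\to0$. Note that $\|p-\bar y\|\le\|h\|$ and $\|\sigma\|\le\|h\|$.

\medskip\noindent\textbf{(i) The projection.}
The vectors $n_s/(1+s^4)$ and their limit $(0,0,0,0,1)$ form a compact subset of the hyperplane $y_0+y_4=1$. They generate a closed convex cone with dual $\C$, which is therefore $\C^*$. Since $\langle\sigma,p\rangle=0$ and $p_4>0$, the vector $\sigma$ is a nonnegative combination of those $n_\tau$ with $p(\tau)=0$. Also $\sigma\ne0$, because $y(0)<0$.

The zeros of $p$ tend to $0$ with $b$, so $\sigma_1=o(b)$ and $p_1=-b+o(b)$. If $p$ had two distinct real zeros $\tau,\tilde\tau$, then $p=p_4(s-\tau)^2(s-\tilde\tau)^2$ and $p_1=\tau\tilde\tau p_3=o(b)$, a contradiction. Hence
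\begin{equation}\label{contact}
p-y=\nu n_\tau\ \text{ with }\nu>0,\qquad p(\tau)=p'(\tau)=0 .
\end{equation}
Here $p_0=\nu-a$ and $p_1=\nu\tau-b$, while $\nu$, $p_2$, $p_3$ and $p_4-1$ are $O(b)$. Evaluating $p'$, $p$ and $p''$ at $\tau$, in this order, gives $\tau>0$ and
\begin{equation}\label{asym}
4\tau^3=b\,(1+O(\tau)),\qquad\nu=a\,(1+O(\tau)),\qquad p''(\tau)=12\tau^2(1+O(\tau)).
\end{equation}

\medskip\noindent\textbf{(ii) The Newton step.}
The numbers $\nu=\sigma_0$ and $\tau=\sigma_1/\sigma_0$ are continuous in $y$, and differentiable wherever $\Pi_\C$ is. Differentiating \eqref{contact} in a direction $u$ shows that $V=\Pi'_\C(y)$ satisfies
\[
Vu-u=\beta n_\tau+\gamma n'_\tau,\qquad\langle n_\tau,Vu\rangle=0,\qquad\langle n'_\tau,Vu\rangle+\gamma\,p''(\tau)/\nu=0
\]
for some $\beta,\gamma\in\R$. As $n_\tau$ and $n_\tau'$ are independent, this property passes to limits and convex combinations, hence to every $V\in\partial\Pi_\C(y)$. Take $u=y^+$. By \eqref{newt}, we have $h^+=\beta n_\tau+\gamma n'_\tau$ and
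\begin{align*}
\tau^4+2\beta\|n_\tau\|^2+2\gamma\langle n_\tau,n'_\tau\rangle&=0,\\
4\tau^3+2\beta\langle n_\tau,n'_\tau\rangle+\gamma\bigl(2\|n'_\tau\|^2+p''(\tau)/\nu\bigr)&=0 .
\end{align*}
Both squared norms are $1+O(\tau^2)$, the inner product is $O(\tau)$, and $p''(\tau)/\nu\asymp1/\tau$. Solving with the help of \eqref{asym}, we find $\gamma=-\frac{a\tau}3(1+O(\tau))$ and $\beta=-\frac{b\tau}8(1+O(\tau))$. Therefore
\begin{equation}\label{rec}
a^+=\frac{b\tau}8\,(1+O(\tau)),\qquad b^+=\frac{a\tau}3\,(1+O(\tau)),\qquad h^+_2,\,h^+_3,\,h^+_4=O(\tau b^+).
\end{equation}

\medskip\noindent\textbf{(iii) The iteration.}
We have $H(z)=(h-\sigma,h-\sigma)$, so $\|H(z)\|\ge|h_0-\sigma_0|\ge a$. Since $\|H(z^+)\|=O(\|h^+\|)=O(\tau a)$, the unit step is accepted for small $b$.

Let $\ell:=\bigl|\log(b/a)-\frac12\log\frac83\bigr|$. By \eqref{rec}, $b^+/a^+=\frac83(a/b)(1+O(\tau))$. Hence $\ell^+\le\ell+O(b^{1/3})$, and also $b^+\le b/2$ for small $b$. Start from $h=(-a,-b,0,0,0)$ with $b/a=\sqrt{8/3}$. If $b$ is small, the increments of $\ell$ are bounded by a geometric series with small sum. By induction $b/a$ stays in $(1,2)$, and then \eqref{rec} keeps $\|h\|<2b$. So every iterate lies in \eqref{region}, $b\to0$, and $\|h^+\|\asymp\tau b\asymp\|h\|^{4/3}$ at each step.
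\end{proof}

\section{Concluding Remarks}

Near any point, the projection onto a symmetric cone is a smooth map plus the projection of a smooth map that vanishes at that point. This gives the chord estimate, which passes to injective and nondegenerate linear images and yields the quadratic rate for data with Lipschitz second derivatives. In the full generality of \cite{ABH} the convergence is superlinear but need not be quadratic. Condition \eqref{nondeg} is only sufficient: for $\K=\R^n_+$, for example, $\Pi_{M\K}$ is piecewise linear, hence strongly semi-smooth, for every $M$. We have not characterized the pairs $(M,\K)$ with this property, a problem closely related to Question~1 of \cite{CMS}.

\end{document}
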